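\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newcommand{\RQ}{\mathcal{R}_q}
\newcommand{\ZQ}{\mathbb{Z}_q}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of the Capacity Lower Bound for the RLWE/MLWE Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maringer, Puchinger and Wachter-Zeh modelled encryption and decryption in
schemes such as NewHope and Kyber as an additive noise channel and bounded its
capacity from below. Most of their argument serves to separate the ciphertext
compression errors from the remaining noise. We give a short proof that obtains
this separation by averaging over the translates of the input alphabet. It uses
no hardness assumption and no factorization of $x^n+1$, and it works for every
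modulus and every symmetric error distribution with independent coefficients.
In the additive model we recover the theorem in full. Without that model, the
same bound holds for a suitable translate of the alphabet. There is no loss if
only the second ciphertext component is compressed, and otherwise there is an
explicit correction term, which cannot be omitted in general.
\end{abstract}

\begin{IEEEkeywords}
Ring/Module LWE, channel capacity, ciphertext compression, dithering
\end{IEEEkeywords}

\section{Introduction}
Lattice-based encryption is a leading replacement for the public key schemes
that a quantum computer would break. In schemes built on the \emph{Ring} or
\emph{Module Learning with Errors} (RLWE/MLWE) problem, the receiver obtains
the message only up to a small perturbation. One may therefore ask how much
information a ciphertext can carry.

The scheme Frodo was studied as a communication system in \cite{lee}.
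Maringer, Puchinger and Wachter-Zeh \cite{mpw} introduced the
\emph{RLWE/MLWE channel}. Their main result \cite[Theorem~4]{mpw} bounds its
capacity in terms of the distribution $\psi$ of one noise coefficient, which is
an explicit convolution. The bound was applied in \cite{mw} to shorten keys and
ciphertexts. We know of no proof other than the original one.

The difficulty lies in $\psi$, because the compression errors are functions of
the secrets and of the message. In \cite{mpw} their distributions are derived
from the MLWE assumption. Their independence is argued by using the public
matrix as a one-time pad for both ciphertext components. This requires certain
products of secret polynomials to be nonzero. The probability that they vanish
is estimated for each scheme, with uniform polynomials in place of the secrets,
and is then neglected. The status of such independence claims is examined in
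\cite{barbosa}. The closest rigorous analysis is that of Duriez and Tommasini
\cite{dt}, who aim at the much finer scale of decryption failures in
ML-KEM-768. They control both compression errors by bivariate Fourier estimates
with computer-certified constants.

For a capacity bound, the pad for the second ciphertext component can come from
the input instead. The bound does not change when the input alphabet is
translated, and a uniformly random translation makes a coefficient of that
component exactly uniform and independent of all randomness of the scheme. The
noise analysis then shrinks to two lemmas of a few lines each. They take the
place of Lemmas~1--3, Corollaries~1--2 and Propositions~2--3 of \cite{mpw}.
The results on uniformly dispersive channels and optimal inputs in \cite{mpw}
are not needed either.

The tools are classical. The random translation is a subtractive dither
\cite{schuchman}, and its effect is often called the crypto lemma
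\cite{forney}. Dithers also occur in lattice key reconciliation
\cite{peikert}, but here the dither appears only in the proof. The passage from
a block to one coefficient is the same standard inequality as in
\cite[Lemma~4]{mpw}, and we include its one-line proof. Our contribution is the
shorter route from the encryption scheme to $\psi$.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:crypto} describes the
scheme and analyzes its noise, and Section~\ref{sec:channel} defines the
channel. The theorem is proved in Section~\ref{sec:main}, and
Section~\ref{sec:conclusion} concludes. The Appendix contains numerical
estimates and an example, none of which is used in the proof of the theorem.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Let $n,l\ge1$ and $2\le Q\le q$ be integers. Logarithms are to base~$2$, $h$ is
the binary entropy function, and $*$ is convolution on $\ZQ$. The error
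distribution $\chi$ is any distribution on $\ZQ$ with $\chi(z)=\chi(-z)$. The
main example is the centered binomial distribution $\chi_k$ for even $k$, the
distribution of the number of heads in $k$ fair coin tosses minus $k/2$.

\subsection{The Ring $\RQ$}
We write $a_0,\dots,a_{n-1}$ for the coefficients of
$a\in\RQ:=\ZQ[x]/(x^n+1)$. Multiplication by the unit $x^{-i}$ permutes the
coefficients up to sign, and $(x^{-i}a)_0=a_i$ for $0\le i<n$.

\subsection{Ciphertext Compression}
Compressing $z\in\ZQ$ to $d$ bits and decompressing the result adds the error
\[
\left\lceil \frac{q}{2^d}\left\lceil \frac{2^dz}{q}\right\rfloor\right\rfloor-z
\pmod q ,
\]
where $\lceil\cdot\rfloor$ rounds to the nearest integer with ties upwards. We
denote this error by $c_u(z)$ for $d=d_u$ and by $c_v(z)$ for $d=d_v$. For an
uncompressed component the map is zero. Both maps are applied coefficientwise.
The proof of the theorem uses no other property of them.

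\section{RLWE/MLWE-Based Cryptography}\label{sec:crypto}
\subsection{Key Generation, Encryption and Decryption}
Let $\bm A\in\RQ^{l\times l}$ be uniform. Independently, draw all coefficients
of $\bm s,\bm e,\bm s',\bm e'\in\RQ^l$ and $e''\in\RQ$ i.i.d.\ from $\chi$. We
call these the \emph{small polynomials}. RLWE is the case $l=1$.

The secret key is $\bm s$ and the public key is $(\bm A,\bm A\bm s+\bm e)$. The
encoded message $X^n=(X_0,\dots,X_{n-1})$ is independent of all these variables
and is read as an element of $\RQ$. Before compression, the ciphertext consists
of
\[
\bm u=\bm A^T\bm s'+\bm e' \quad\text{and}\quad v=X^n+B ,
\]
where $B:=(\bm A\bm s+\bm e)^T\bm s'+e''$. The receiver computes
\begin{align}
Y^n&=v+c_v(v)-\bm s^T(\bm u+c_u(\bm u))\nonumber\\
   &=X^n+N+c_v(X^n+B),\label{eq:exact}
\end{align}
where $N:=\bm e^T\bm s'-\bm s^T(\bm e'+c_u(\bm u))+e''$.

\subsection{Analysis of the Noise}
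As in \cite{mpw}, the distribution $\psi$ is computed from the compression
errors of uniform inputs. Let $\bm U\in\RQ^l$ and $V\in\ZQ$ be uniform and
independent of each other and of the small polynomials, and put
\begin{equation}\label{eq:Z}
Z=(\bm e^T\bm s')_0-\bigl(\bm s^T(\bm e'+c_u(\bm U))\bigr)_0+e''_0+c_v(V).
\end{equation}
The four terms involve disjoint sets of independent variables. The first is a
signed sum of $nl$ independent products, and all signs can be dropped because
$\chi$ is symmetric. Hence $Z$ has the distribution
\begin{equation}\label{eq:psi}
\psi=\xi^{*nl}*\eta*\chi*\rho_v ,
\end{equation}
where $\xi$ is the distribution of a product of two independent samples from
$\chi$, $\eta$ is that of $(\bm s^T(\bm e'+c_u(\bm U)))_0$, and $\rho_v$ is
that of $c_v(V)$. This is the $\psi$ of \cite[Theorem~4]{mpw}. The next two
lemmas connect it to the actual noise in \eqref{eq:exact}.

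\begin{Lemma}\label{lem:shift}
The distribution of $(N_i,B_i)$ does not depend on~$i$.
\end{Lemma}
\begin{IEEEproof}
Multiply $\bm s$, $\bm e$ and $e''$ by $x^{-i}$. This preserves the joint
distribution of $\bm A$ and the small polynomials, leaves $\bm u$ unchanged,
and multiplies $N$ and $B$ by $x^{-i}$. So it turns $(N_0,B_0)$ into
$(N_i,B_i)$.
\end{IEEEproof}

Let $\F$ be the event that the entries of $\bm s'$ generate a proper ideal of
$\RQ$. If $\bm u$ is not compressed, let $\F$ be the empty event instead. Put
$\delta:=\Pr(\F)$.

\begin{Lemma}\label{lem:dither}
Let $L,T\in\ZQ$ be independent of each other and of the randomness of the
scheme, with $T$ uniform. Then there is a random variable $Z$ with distribution
$\psi$, independent of $L$, such that outside $\F$
\[
N_0+c_v(L+T+B_0)=Z .
\]
\end{Lemma}
\begin{IEEEproof}
Condition on the small polynomials. If $\bm w^T\bm s'=1$ for some $\bm w$, then
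the additive map $\bm A\mapsto\bm A^T\bm s'$ is onto, since it sends
$\bm w\bm z^T$ to $\bm z$. In this case $\bm u$ is uniform and we put
$\bm U=\bm u$. Otherwise let $\bm U$ be a fresh uniform vector. Thus $\bm U$ is
uniform and independent of the small polynomials, and $c_u(\bm U)=c_u(\bm u)$
outside $\F$.

Since $T$ is uniform, $V:=L+T+B_0$ is uniform conditionally on $L$, $\bm A$,
$\bm U$ and the small polynomials. Hence $L$, $\bm U$, $V$ and the small
polynomials are mutually independent, and \eqref{eq:Z} defines the required
$Z$.
\end{IEEEproof}

\begin{Remark}
In \cite[Lemma~2]{mpw}, uniformity of $\bm u$ is inferred from
$\bm s'\neq\bm 0$. This does not suffice when $\RQ$ is not a field, because the
entries of $\bm A^T\bm s'$ lie in the ideal generated by those of $\bm s'$. The
role of this ideal is known, see \cite[Section~4.1]{dt}, where earlier work of
Qayyum and Bezzateev is credited.
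\end{Remark}

\section{The RLWE/MLWE Channel}\label{sec:channel}
\subsection{Channel Model}
We call \eqref{eq:exact} the \emph{exact channel}. In
\cite[Sections~III-D and IV-A]{mpw} the exceptional events are neglected and
the noise is treated as independent of the input. The result is the
\emph{additive channel}
\[
Y^n=X^n+Z^n ,
\]
where $Z^n$ is independent of $X^n$ and each $Z_i$ is distributed as
\eqref{eq:Z}. We allow arbitrary dependence among the $Z_i$.

As in \cite{mpw}, one block is one use of a discrete memoryless channel, so the
randomness is drawn anew for each block. By Shannon's coding theorem, the
capacity for an input alphabet $\mathcal X\subseteq\ZQ$ is the maximum $C$ of
$I(X^n;Y^n)$ over all distributions on $\mathcal X^n$.

\subsection{$Q$-ary Alphabets}
The alphabet consists of $Q$ almost equally spaced points,
\[
\mathcal X=\tau+\Lambda,\qquad
\Lambda:=\{-\lfloor jq/Q\rfloor: 0\le j<Q\},
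\]
with a fixed public offset $\tau\in\ZQ$. The minus sign matches the formula in
\cite{mpw} and is immaterial. Indeed, if the integer $m$ maximizes the
fractional part of $mq/Q$, then
$\lfloor mq/Q\rfloor-\lfloor jq/Q\rfloor=\lfloor (m-j)q/Q\rfloor$ for all $j$,
so $-\Lambda$ is a translate of $\Lambda$.

\section{Information-Theoretic Analysis}\label{sec:main}
\subsection{The Lower Bound on the Capacity}
With $\psi$ from \eqref{eq:psi} and $\psi_j(y):=\psi(y+\lfloor jq/Q\rfloor)$,
let
\[
J:=H\Biggl(\frac1Q\sum_{j=0}^{Q-1}\psi_j\Biggr)-H(\psi).
\]
Parts 1) and 2) below contain \cite[Theorem~4]{mpw}. Part 3) gives the bound
for the scheme itself, with no event neglected.

\begin{Theorem}\label{th:main}
Let $\chi$ be symmetric and $\mathcal X=\tau+\Lambda$.
\begin{enumerate}
\item For both channels and every $\tau$, the component channels
$P_{Y_i|X_i}$ equal one channel $P_{Y|X}$, and
\begin{align}
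C&\ge\max_{P_X^{\otimes n}}I(X^n;Y^n)
  \ge\max_{P_X^{\otimes n}}\sum_{i}I(X_i;Y_i)\nonumber\\
 &=n\max_{P_X}I(X;Y).\label{eq:chain}
\end{align}
\item For the additive channel, $C\ge nJ$ for every $\tau$.
\item For the exact channel, there is an offset $\tau$ such that
\[
C\ge n\bigl(J-h(\delta)-\delta\log q\bigr).
\]
If $\bm u$ is not compressed, this reads $C\ge nJ$.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
1) The component channels coincide by definition in the additive case, and by
\eqref{eq:exact} and Lemma~\ref{lem:shift} in the exact case. Subadditivity and
conditioning give $H(X^n|Y^n)\le\sum_iH(X_i|Y_i)$. For independent inputs we
subtract this from $H(X^n)=\sum_iH(X_i)$ and obtain \eqref{eq:chain}.

2) Let $L$ be uniform on $\Lambda$. If $Z$ has distribution $\psi$ and is
independent of $L$, then $L+Z$ has distribution $\frac1Q\sum_j\psi_j$, so
\[
I(L;L+Z)=H(L+Z)-H(Z)=J .
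\]
Take $X=L+\tau$ in \eqref{eq:chain}.

3) Send $X_0=L+T$, with $T$ and $Z$ as in Lemma~\ref{lem:dither}. Outside $\F$
we have $L+Z=Y_0-T$. Conditioning on whether $\F$ occurs, as in Fano's
inequality, gives $H(L+Z|Y_0,T)\le h(\delta)+\delta\log q$. Since $L$ and $T$
are independent,
\begin{align}
J=I(L;L+Z)&\le I(L;Y_0,T)+H(L+Z|Y_0,T)\nonumber\\
&\le I(L;Y_0|T)+h(\delta)+\delta\log q.\label{eq:fano}
\end{align}
Now $I(L;Y_0|T)$ is the average over $\tau$ of $I(X;Y)$ for $X$ uniform on
$\tau+\Lambda$. Choose a $\tau$ that attains at least the average and apply
\eqref{eq:chain}.
\end{IEEEproof}

\begin{Remark}
The correction in part 3) cannot be omitted. Appendix~\ref{app:example} gives
parameters for which the exact channel has $C<nJ$ for every $\tau$. So
\cite[Theorem~4]{mpw}, as a statement for general parameters, has to be read in
the additive model.
\end{Remark}

\subsection{Results for NewHope and Kyber}
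NewHope does not compress $\bm u$, so part 3) holds without loss. For Kyber1024
we show in the Appendix that $\delta<2^{-86}$. For these two parameter sets,
which are those of \cite{mpw}, a further estimate allows the offset to be
prescribed in the exact channel as well.

\begin{Proposition}\label{prop:numbers}
Let $\chi=\chi_k$ with even $k$, $2\le k\le16$. Let either
$(n,q,l)=(1024,12289,1)$ with $\bm u$ uncompressed, or
$(n,q,l,d_u)=(256,3329,4,11)$. Then the exact channel satisfies
$C\ge nJ-2^{-69}$ for all $Q$, $d_v$ and $\tau$.
\end{Proposition}

The proof is given in Appendices~\ref{app:offset}--\ref{app:kyber}.

\section{Conclusion}\label{sec:conclusion}
The capacity bound of \cite{mpw} follows from a rotation of the secrets, a
random translation of the alphabet and basic entropy inequalities. The argument
gives the original theorem for the additive channel. For a suitable offset it
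also covers the exact channel, with a correction only if $\bm u$ is compressed.
It uses only the distributions of single coefficients and makes no claim about
the independence of coefficient failures.

\appendices
\section{Prescribed Offsets}\label{app:offset}
Write \eqref{eq:Z} as $\tilde N+c_v(V)$, and let $\Delta$ be the total
variation distance between $(N_0,B_0)$ and $(\tilde N,V)$. Couple these pairs,
independently of $L$, so that they differ with probability $\Delta$. Then
$Z:=\tilde N+c_v(L+\tau+V)$ has distribution $\psi$ and is independent of $L$.
For the input $X_0=L+\tau$ we have $L+Z=Y_0-\tau$ whenever the pairs agree.
Thus \eqref{eq:fano} holds with the constant $T=\tau$ and with $\Delta$ in
place of $\delta$.

If $\Delta\le2^{-86}$, then $n(h(\Delta)+\Delta\log q)<2^{10}\cdot2^{-86}\cdot2^7
=2^{-69}$ for both parameter sets. To prove Proposition~\ref{prop:numbers} it
therefore suffices to show that $\Delta\le 2^{-86}$.

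\section{The Estimate for NewHope}\label{app:newhope}
Here $l=1$, and $N_0=\tilde N$ depends only on the small polynomials. Condition
on them. If $ss'\ne0$, then $(Ass')_0$ is a nonzero linear form in the
coefficients of $A$ over the field $\ZQ$, so $B_0$ is uniform. This is the
observation behind \cite[Corollary~2]{mpw}, and it gives
$\Delta\le\Pr(ss'=0)$.

We bound this probability by a norm argument (cf.\ \cite{ls}). If $ss'=0$, then
multiplication by some $a\in\{s,s'\}$ has rank at most $n/2$ modulo $q$. View
$a$ in $\mathbb Z[x]/(x^n+1)$. The determinant of its multiplication matrix is
divisible by $q^{n/2}$. It is nonzero unless $a=0$, because $x^n+1$ is
irreducible over $\mathbb Q$. Hadamard's inequality now shows that $a=0$ or
$\sum_ia_i^2\ge q$.

For each of $s$ and $s'$, the first event has probability at most $2^{-1024}$.
For the second, note that $\E\exp(ta_i)=\cosh^k(t/2)\le\exp(2t^2)$. Averaging
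over a centered normal $t$ of variance $1/8$ gives
$\E\exp(a_i^2/16)\le\sqrt2$. By Markov's inequality,
\[
\Delta\le2\bigl(2^{-1024}+2^{512}\exp(-q/16)\bigr)<2^{-590}.
\]

\section{The Estimate for Kyber}\label{app:kyber}
Let $\omega=\exp(2\pi\mathrm i/q)$. We first bound $\delta$ by the Fourier
method of \cite{als}. Since $q-1=13\cdot256$, the polynomial $x^{256}+1$ is the
product of the $128$ irreducible factors $x^2-\zeta$ with $\zeta$ of order
$256$. Such a factor divides all four entries of $\bm s'$ exactly when eight
independent sums $\sum_{m<128}a_m\zeta^m$ vanish, where the $a_m$ are i.i.d.\
according to $\chi_k$. Each sum vanishes with probability
\[
p=\frac1q\sum_{r\in\ZQ}\prod_{m=0}^{127}\cos^k(\pi r\zeta^m/q).
\]
The real number $g(r)=\sum_{m<256}\omega^{r\zeta^m}$ is unchanged under
$r\mapsto\zeta r$, and $\sum_rg(r)^2=256q$ by Parseval's identity. Hence
$|g(r)|\le\sqrt q$ for $r\ne0$. For such $r$, the $128$ numbers
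$\cos^2(\pi r\zeta^m/q)$ have mean $1/2+g(r)/512<2/3$. The AM--GM inequality
gives $p\le1/q+(2/3)^{128}<2^{-11.7}$, and so
$\delta<128\cdot2^{-93.6}=2^{-86.6}$.

The remaining step is the partial Fourier argument of \cite[Section~8]{dt},
with an elementary estimate in place of certified constants. Take $\bm U$ from
the proof of Lemma~\ref{lem:dither}. Outside $\F$ we have
$(N_0,B_0)=(\tilde N,\tilde B)$, where
\[
\tilde B=(\bm s^T\bm U)_0+(\bm e^T\bm s'-\bm s^T\bm e'+e'')_0 .
\]
Let $G$ consist of $c_u(\bm U)$ and the small polynomials, so that $G$
determines $\tilde N$. By Fourier inversion, the distribution of $\tilde B$
given $G$ is within total variation distance
$\frac12\sum_{r\ne0}|\E[\omega^{r\tilde B}\mid G]|$ of uniform. Each summand is
a product of $1024$ independent factors, one for each coefficient $a$ of
$\bm s$. Given $a\ne0$, the factor has mean
\[
\frac1q\sum_{\gamma\in\ZQ}\Biggl|\sum_{z:\,c_u(z)=\gamma}\omega^{raz}\Biggr|
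\le\frac{2(q-2^{11})}{q}<0.8 .
\]
Here we used that $c_u$ vanishes at the $2^{11}$ decompressed values, and that
the inner sum for $\gamma=0$ is minus the sum over all remaining $z$. For $a=0$
the factor is $1$. As $\Pr(a=0)\le1/2$, each factor has mean at most $0.9$.
Therefore
\[
\Delta\le\delta+\tfrac q2\cdot0.9^{1024}<2^{-86.6}+2^{-144}<2^{-86}.
\]

\section{Necessity of a Correction Term}\label{app:example}
Let $n=l=1$, $q=Q=7$, $\chi=\chi_2$ and $d_u=2$, and leave $v$ uncompressed.
Every offset gives $\mathcal X=\mathbb Z_7$, and the exact channel is $Y=X+N$.
Hence $C=\log7-H(N)$, whereas $J=\log7-H(\psi)$.

The values of $c_u$ at $0,\dots,6$ are $0,1,0,1,0,0,-1$. We list symmetric
distributions by their values at $0,1,2,3$. Given any $s'\ne0$, the element $u$
is uniform and independent of the small polynomials, so $s(e'+c_u(u))$ has
distribution $\eta=(78,14,3,0)/112$. Given $s'=0$, we have $u=e'$, and this
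term equals $2se'$, with distribution $\eta'=(84,0,14,0)/112$. It follows that
\begin{align*}
\psi&=\tfrac12\,\chi*(\eta+\chi*\eta)=(1322,858,232,41)/3584,\\
P_N&=\tfrac12\,\chi*(\eta'+\chi*\eta)=(1258,814,264,85)/3584 .
\end{align*}
Thus $H(\psi)<2.18$ and $H(N)>2.31$, so $C<J$.
\end{document}
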